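# Can Opportunistic Data Make Abundance Estimates Worse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Giraud, Calenge, Coron and Julliard pool a standardized survey with opportunistic counts through a Poisson generalized linear model. They show that pooling helps when the detection ratios between datasets are known and the opportunistic effort tends to infinity. We ask whether, the model being correct, pooling can ever increase the mean squared error of the maximum likelihood abundance index of a surveyed species at a site.

With known ratios and one opportunistic dataset, we prove that it cannot, whatever the abundances and efforts. With known ratios and several datasets, this guarantee holds if and only if the survey lies on no cycle of length six or more in the graph joining datasets to the species they monitor. In particular, a second opportunistic dataset can inflate the error for a very rare species by an arbitrarily large factor. With unknown ratios, one opportunistic dataset is enough for this, already with two species and two sites. In both situations, we find the exact order of the worst-case error as the expected count tends to zero.

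## 1 Introduction

Monitoring programs increasingly have two kinds of counts at their disposal. Standardized surveys have a known effort but few records. Citizen science databases have many records and an unknown effort. Multi-species Poisson models can combine the two (Fithian et al., 2015; Giraud et al., 2016; Coron et al., 2018). Simulations show that the benefit may vanish when observer bias is poorly modeled (Simmonds et al., 2020). When the model is right, one expects the extra data to be at worst useless.

The support for this expectation is asymptotic. Giraud et al. (2016) compute the variance reduction for known detection ratios and infinite opportunistic effort. More generally, fitting a correct model improves on raw frequencies in large samples (Altham, 1984). Yet the main attraction of pooling is for rare species, whose counts are small. The maximum likelihood estimator is then nonlinear and usually biased, and these arguments do not apply.

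The closest finite-sample results answer other questions. Chang et al. (2024) bound the parameter error in a two-way Poisson model through the connectivity of its graph. Liu et al. (2024) bound the error of raking to known margins, with a remainder term and above a minimal sample size. Shrinkage estimators dominate raw Poisson counts exactly, but for a loss summed over cells (Clevenson and Zidek, 1975; Stoltenberg and Hjort, 2019). We know of no result deciding when the fitted values of these models beat the raw counts in each cell and at every sample size.

The purpose of this paper is to decide this. We prove that the estimator analyzed by Giraud et al., with known ratios and one opportunistic dataset, improves on the survey at all efforts. We then identify all the designs with known ratios for which pooling never hurts, and measure the worst-case failure in the others. Finally, we treat two datasets with unknown ratios, which is the model fitted in practice.

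The positive result reduces to a new inequality for rejective sampling (Hájek, 1964). Cesari and Colomboni (2026) recently obtained a sharp lower bound on the covariance of this design. We need an upper bound on a second moment about the fitted value, so that the bias is included. Our proof draws on the Poisson identity of Hudson (1978), the exchangeable pairs of Stein (1986), the identity behind the sampling design of Sampford (1967), and a theorem of Darroch (1964).

## 2 Statistical modeling

### 2.1 Counts and estimators

For species $i=1,\dots,I$, sites $j=1,\dots,J$ and datasets $k=0,\dots,K-1$, we observe independent counts

$$X_{ijk}\sim\mathrm{Poisson}(\lambda_{ijk}),\qquad \lambda_{ijk}=N_{ij}P_{ik}E_{jk}.\tag{1}$$

Here $N_{ij}$ is an abundance, $P_{ik}$ a detection and reporting rate, and $E_{jk}$ an effort. All are treated as positive real numbers, except that $P_{ik}=0$ when dataset $k$ is known not to monitor species $i$. Dataset $0$ is the standardized survey, for which $\widetilde E_{j0}=E_{j0}/E_{10}$ is known. The other efforts are unknown. We say that the *detection ratios are known* if $P_{ik}$ is known up to a species factor and a dataset factor.

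For a surveyed species, the index $\lambda_{ij0}/\widetilde E_{j0}$ equals $N_{ij}$ up to a factor that does not depend on the site. The survey alone estimates it by $X_{ij0}/\widetilde E_{j0}$. The pooled estimator is $\widehat\lambda_{ij0}/\widetilde E_{j0}$, where $\widehat\lambda$ is the maximum likelihood fit. We therefore compare

$$\mathrm{MSE}_{ij}=\mathbf E(\widehat\lambda_{ij0}-\lambda_{ij0})^2\qquad\text{with}\qquad \mathrm{var}(X_{ij0})=\lambda_{ij0}.$$

With known ratios, these two estimators are the $\widehat N_{ij}$ and $\widehat N^0_{ij}$ of Giraud et al., up to a common known constant.

We call pooling *harmless* if $\mathrm{MSE}_{ij}\le\lambda_{ij0}$ for all surveyed species, all sites and all parameter values. The *worst-case error* $W_{ij}(a)$ is the supremum of $\mathrm{MSE}_{ij}$ over the parameter values with $\lambda_{ij0}=a$. In both definitions the known parameters also vary. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants, depending only on the design, as $a\to0$.

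### 2.2 Representation by a graph

Each setting below is an instance of one model. Independent Poisson counts sit on the edges $e=uv$ of a finite simple bipartite graph $G$, with means

$$\lambda_e=c_e\alpha_u\beta_v,\tag{2}$$

where the $c_e>0$ are known and the vertex factors are unknown.

**Known ratios.** Each site is fitted separately. The graph joins each species to the datasets that monitor it. We call it the *monitoring graph*.

**Unknown ratios, $K=2$.** Write

$$\lambda_{ij0}=(N_{ij}P_{i1}E_{j0})\frac{P_{i0}}{P_{i1}},\qquad \lambda_{ij1}=(N_{ij}P_{i1}E_{j0})\frac{E_{j1}}{E_{j0}}.$$

Each pair $(i,j)$ is a vertex, joined to species $i$ by its standardized count and to site $j$ by its opportunistic count. Here $c\equiv1$.

The fit $\widehat\lambda$ in (2) is the unique minimizer of

$$H(z)=\sum_e\big(z_e\log(z_e/\lambda_e)-z_e\big)\tag{3}$$

among the nonnegative tables $z$ with the same vertex totals as the data. We call these tables *feasible*. Replacing $\lambda_e$ by $c_e$ changes $H$ by a constant on them, so the fit depends only on known quantities. When zero counts push the parameter estimates to the boundary, (3) gives the usual extended maximum likelihood fit (Fienberg and Rinaldo, 2012).

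Since $z\log z$ has slope $-\infty$ at zero, $\widehat\lambda_e>0$ whenever some feasible table is positive at $e$. Mark the edges of a cycle alternately $+$ and $-$. If $\widehat\lambda$ is positive on the cycle, differentiating $H$ along it gives

$$\frac{\prod_+\widehat\lambda_e}{\prod_-\widehat\lambda_e}=\frac{\prod_+\lambda_e}{\prod_-\lambda_e}.\tag{4}$$

## 3 Theoretical gain and loss from pooling

The results of this section are proved in Appendices A and B.

### 3.1 One opportunistic dataset

**Theorem 1.** *Let $K=2$, with $I\ge2$ species monitored in both datasets and known detection ratios. For every species, site and parameter value,*

$$\mathbf E(\widehat\lambda_{ij0}-\lambda_{ij0})^2<\mathrm{var}(X_{ij0}).$$

*Equivalently, in model (2) on the complete bipartite graph $K_{2,I}$, every fitted value has a smaller mean squared error than the corresponding count.*

Thus no minimal amount of opportunistic data is needed. The bias caused by estimating the unknown effort is always outweighed by the reduction in variance.

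### 3.2 Several opportunistic datasets

One might expect further datasets to help in the same way. This depends on how their species lists overlap.

**Theorem 2.** *Assume that the detection ratios are known.*

1. *Pooling is harmless if and only if dataset $0$ lies on no cycle of length at least six in the monitoring graph.*
2. *If the longest cycle through the edge joining species $i$ to dataset $0$ has length $2L\ge6$, then $W_{ij}(a)\asymp a^{2/L}$.*

When all datasets monitor all species, pooling is therefore harmless exactly when $\min(I,K)\le2$. With three species and two opportunistic datasets, the error can be of order $a^{2/3}$, against $a$ for the survey alone. At the same parameter values, either opportunistic dataset used without the other would improve on the survey, by Theorem 1.

### 3.3 Unknown detection ratios

**Theorem 3.** *Let $K=2$, with all species monitored in both datasets and unknown detection ratios. Assume that $M=\min(I,J)\ge2$.*

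1. *We have $W_{ij}(a)\asymp a^{2/(2M-1)}$. In particular, pooling is not harmless.*
2. *Multiply all the efforts $E_{j1}$ by a factor tending to infinity, with the other parameters fixed. Then $\mathrm{MSE}_{ij}$ has a limit $\mathrm{MSE}^\infty_{ij}$. If $M=2$, then $\mathrm{MSE}^\infty_{ij}<\lambda_{ij0}$ for all parameter values. If $M\ge3$, then*
$$\sup_{\lambda_{ij0}=a}\mathrm{MSE}^\infty_{ij}\asymp a^{2/M}.$$

Giraud et al. assume known ratios to simplify their analysis. Theorem 3 shows that the assumption is needed for a guaranteed gain. Without it, even an infinite opportunistic dataset can hurt once there are three species and three sites.

## 4 Illustration

### 4.1 A ring of schemes

Consider one site, with $L\ge2$ species and $L$ datasets indexed modulo $L$. Dataset $k$ monitors species $k$ and $k+1$, and the ratio $P_{kk}/P_{k+1,k}=\rho$ is known. The monitoring graph is a cycle. Mark the edges $(k,k)$ with $+$, and consider species $0$ in dataset $0$, with mean $a$.

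The fit differs from the data only if all the $+$ counts or all the $-$ counts are positive. Two such tables have $L$ records. For both, (4) gives the fitted value $z=\rho/(1+\rho)$. Multiply all efforts by $\delta\to0$, and let $\Pi$ be the product of the $-$ means, which has order $\delta^L$. Then

$$\begin{aligned}\mathrm{MSE}-a&=\Pi\big((1+\rho^L)z^2-\rho^L\big)+O(\delta^{L+1})\\&=\Pi z^2\big(1-\rho^{L-2}-2\rho^{L-1}\big)+O(\delta^{L+1}).\end{aligned}$$

For $L=2$ the last bracket is $-2\rho$, in agreement with Theorem 1. For $L=3$ it is $(1-2\rho)(1+\rho)$. So sparse data already hurt when each scheme detects its second species more than twice as well as its first.

### 4.2 Two species at two sites

Let the ratios be unknown, and let the standardized and opportunistic tables be

$$\begin{pmatrix}0&1\\1&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0\\51&1\end{pmatrix}.$$

By (4), the fitted value of the first standardized cell solves $z^3(51+z)=(1-z)^4$, so $z=1/5$. Only one other integer table is feasible. It has a count of one in that cell, and its conditional probability is $1/53$. Given these totals, as the true mean of the cell tends to zero, the mean squared error tends to $1/25$ for the fit and to $1/53$ for the raw count.

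## 5 Discussion

### 5.1 Overview

The first example explains the threshold. Along a cycle of length $2L$, a small fitted value $z$ can correspond to a count whose conditional probability of being positive is only about $z^L$. The fit then costs $z^2$ in squared error, while the count costs $z^L$. Cycles of length four are the borderline case, and Theorem 1 settles it in favor of the fit.

In the unfavorable designs, the loss comes from the maximum likelihood estimator. By the Rao–Blackwell theorem, the conditional expectation of a count given the vertex totals is never worse than the count, on any graph.

### 5.2 Limitations and extensions

Our results assume model (1) and concern the squared error of the index of one surveyed species at one site. They do not cover ratios of indices, or sums over sites, where biases may accumulate. Theorem 1 gives the sign of the gain but not its size. The negative results are worst cases for very small expected counts, and are compatible with large gains on typical data.

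## Appendix A. Link with rejective sampling

### A.1 Reduction of Theorem 1

Fix a site and a species. Write $X$ for its standardized count, $a$ for the mean of $X$, $m$ for the fitted value and $\epsilon=X-m$. When $X\ge1$, let $m^-$ be the fitted value after deleting one standardized record of this species, and put

$$\gamma=1-m+m^-.$$

This deletion decreases $\epsilon$ by $\gamma$. Apply the Poisson identity $\mathbf E[af(X)]=\mathbf E[Xf(X-1)]$ with the other counts fixed. It gives $\mathbf E[(X-a)\epsilon]=\mathbf E[X\gamma]$, hence

$$\mathbf E(m-a)^2=a-\mathbf E[2X\gamma-\epsilon^2].\tag{5}$$

From now until the end of B.1, we condition on the species totals and on the number $n$ of standardized records. This fixes $m$ and $\gamma$. We shall prove

$$\mathbf E\epsilon^2\le2\gamma\,\mathbf EX.\tag{6}$$

Let $A$ be the set of the $t$ records of our species in the two datasets, and $B$ the set of the other records. If $A$ or $B$ is empty, or if all records come from one dataset, then $\epsilon=X\gamma=0$. We exclude these cases.

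By (4), the fit assigns to each record $l$ a probability $p_l=1-q_l\in(0,1)$ of being standardized. The odds $p_l/q_l$ are proportional to the true odds, and $\sum_lp_l=n$. On $A$ we write $p_l=p$ and $q_l=q$, so that $m=tp$.

Let $\xi_l$ indicate that record $l$ is standardized. Then $\xi$ has the law of independent Bernoulli$(p_l)$ variables conditioned on $\sum_l\xi_l=n$, because a common factor in the odds does not affect this law. It is called a *rejective sample* of size $n$. We have $X=\sum_A\xi_l$, and we write $\mathbf EX=t\pi$.

If $t=|B|=n=1$, then $\gamma=q$ and $\pi=p^2/(p^2+q^2)$. So $\mathbf E\epsilon^2=2\pi q^2<2\gamma\,\mathbf EX$. These totals have positive probability, so (5) and (6) imply the strict inequality of Theorem 1.

### A.2 Exchange identities

Define the random variables

$$U=qX,\qquad V=p(t-X),\qquad r=\sum_Bq_l\xi_l,\qquad s=\sum_Bp_l(1-\xi_l),$$

and the constants

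$$v=tpq,\qquad \sigma=\sum_Bp_lq_l,\qquad w=v+\sigma,\qquad \omega=v/w,\qquad \Gamma=\gamma/q.$$

Since $\sum\xi_l=\sum p_l$, we have

$$\epsilon=U-V=s-r,\qquad D:=U+r=V+s=v+qs+pr>0,\qquad Us-Vr=\epsilon D.\tag{7}$$

Suppose that $\xi_l=1$ and $\xi_{l'}=0$, and let $\xi'$ be obtained by exchanging these two labels. Then $\mathbf P(\xi)q_lp_{l'}=\mathbf P(\xi')p_lq_{l'}$. Summing over $l\in A$ and $l'\in B$ gives, for any $f$,

$$\mathbf E[Us\,f(X)]=\mathbf E[Vr\,f(X+1)].\tag{8}$$

With (7), this yields

$$\mathbf E[\epsilon Df(X)]=\mathbf E\big[Us\,(f(X)-f(X-1))\big].\tag{9}$$

Summing instead over all $l'\ne l$ gives $\mathbf E[\xi_lq_lD]=\mathbf E[(1-\xi_l)p_lD]$. This is Sampford's identity $\mathbf E[(\xi_l-p_l)D]=0$. In particular,

$$\mathbf E[(s-\sigma)D]=0.\tag{10}$$

We write $\nu_x=\mathbf P(X=x)$. On a random variable, a subscript $x$ denotes its conditional expectation given $X=x$.

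### A.3 Two lemmas

The first lemma collects standard properties of rejective samples.

**Lemma 1.** *Let $\pi_l$ be the inclusion probabilities of a rejective sample of size $n$ with parameters $p_l\in(0,1)$.*

1. *Each $\pi_l$ is nondecreasing in $n$. Consequently, distinct labels have nonpositive covariance.*
2. *If $\sum p_l=n$ and $g_l$ is a nondecreasing function of $p_l$, then $\sum g_l(\pi_l-p_l)\ge0$.*

*Proof.* Let $Z^l$ be the mass function of the sum of the independent Bernoulli variables other than $l$. Define $Z^{ll'}$ likewise, omitting two variables. These sequences are log-concave. The odds of $\pi_l$ equal $\rho_lp_l/q_l$, where $\rho_l=Z^l_{n-1}/Z^l_n$ is nondecreasing in $n$. Conditioning on $\xi_l=1$ rather than $\xi_l=0$ lowers the size of the remaining sample by one. This proves part 1.

For $l'\ne l$,

$$\rho_l=\frac{q_{l'}Z^{ll'}_{n-1}+p_{l'}Z^{ll'}_{n-2}}{q_{l'}Z^{ll'}_{n}+p_{l'}Z^{ll'}_{n-1}}.$$

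By log-concavity this is a nonincreasing function of $p_{l'}$, and $\rho_{l'}$ is the same function of $p_l$. So the $\rho_l$ are ordered like the $p_l$. The differences $\pi_l-p_l$ have the sign of $\rho_l-1$, so they pass from negative to positive as $p_l$ increases. They sum to zero, and part 2 follows. ∎

**Lemma 2.** *For $d>pq$, put*
$$\psi(d)=\frac{d-v}{d-pq}=1-\frac{(t-1)pq}{d-pq}.$$

1. *We have $1\ge\Gamma\ge\sigma/(w-p\gamma)\ge1-\omega$.*
2. *We have $\gamma\,\mathbf EX\ge\sum_{x\ge1}\nu_xU_x\psi(D_x)$.*
3. *If $t\ge2$, then $-\pi/t\le p-\pi\le q(1-\Gamma)/(t-1)$.*

*Proof.* Delete a standardized record $u\in A$. The new fitted probabilities are

$$p_l^-=1-q_l^-=\frac{p_ly}{q_l+p_ly},$$

where $y\in[0,1)$ is such that $\sum_{l\ne u}p_l^-=n-1$. They satisfy $p_l-p_l^-=(1-y)p_lq_l^-$. Put

$$\widehat D=\sum_{l\ne u}p_lq_l^-,\qquad \widehat s=\sum_Bp_lq_l^-\ge\sigma.$$

Summing $p_l-p_l^-$ over $l\ne u$, then over $B$, gives $q=(1-y)\widehat D$ and $\gamma=(1-y)\widehat s$. Thus $\Gamma=\widehat s/\widehat D$. Moreover,

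$$\widehat D-\widehat s=p(t-1-m^-)=v-p\gamma\ge0.$$

These relations give part 1, and also $\Gamma=\psi(\widehat D)$.

Given $\xi_u=1$, the other labels form a rejective sample of size $n-1$ with parameters $p_l^-$. Lemma 1(2), with $g_l=p_l$, gives

$$\frac{\mathbf E[UD]}{\mathbf EU}=\mathbf E\Big[\sum_{l\ne u}p_l(1-\xi_l)\,\Big|\,\xi_u=1\Big]\le\widehat D.$$

For $n=1$ this holds trivially with equality. The function $\psi$ is nondecreasing and concave, and $D_x\ge q$ for $x\ge1$. Since $\gamma\,\mathbf EX=\psi(\widehat D)\,\mathbf EU$, part 2 follows from Jensen's inequality.

Darroch (1964) proved that if a sum of independent Bernoulli variables has an integer mean, then this mean is a mode. For $n\ge2$, applying this to the $p_l^-$ gives $Z^u_{n-1}\ge yZ^u_n$, that is, $\pi\ge py/(q+py)$. This last bound is trivial for $n=1$. Hence

$$(t-1)\pi\ge m^-=tp-1+\gamma,$$

which is the upper bound in part 3. Exchanging the roles of the labels $0$ and $1$ gives $(t-1)(1-\pi)\ge tq-1$, which is the lower bound. ∎

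## Appendix B. Mathematical proofs

### B.1 Proof of inequality (6)

#### B.1.1 Case $p\le1/2$ or $t=1$

Given $X=x$, the labels in $B$ form a rejective sample of size $n-x$. By Lemma 1, $s_x$ is nondecreasing and $r_x$ is nonincreasing in $x$. Therefore

$$-p\le D_x-D_{x-1}\le\min(q,\;s_x-p).\tag{11}$$

By (8), $F_x:=\nu_xU_xs_x=\nu_{x-1}V_{x-1}r_{x-1}$. This vanishes unless both $x$ and $x-1$ are possible values of $X$. Taking $f(x)=\epsilon_x/D_x$ in (9), we obtain

$$\mathbf E\epsilon^2=\sum_xF_x\left(\frac1{D_x}+\frac{\epsilon_{x-1}(D_{x-1}-D_x)}{D_xD_{x-1}}\right).$$

We bound the contribution of the second term in two ways.

If $\epsilon_{x-1}>0$, we use (11), $D_x\ge U_{x-1}$ and $4V_{x-1}\epsilon_{x-1}\le U_{x-1}^2$. The contribution is at most
$$\nu_{x-1}\frac{U_{x-1}}{D_{x-1}}\cdot\frac{p\,r_{x-1}}4.$$

If $\epsilon_{x-1}<0$, the contribution is at most $F_x\delta_x/D_x$, where

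$$\delta_x=\frac{(1-\epsilon_x)(D_x-D_{x-1})_+}{D_{x-1}}.$$

Since $D_{x-1}\ge V_{x-1}=(x-1)q+1-\epsilon_x$, we have $\delta_x\le q$. Set $\delta_x=0$ in all other cases. Then

$$\mathbf E\epsilon^2\le\sum_{x\ge1}\nu_x\frac{U_x}{D_x}C_x,\qquad C_x=s_x(1+\delta_x)+\frac p4r_x\mathbf 1_{\epsilon_x>0}.$$

By Lemma 2(2), it suffices to check that, for $x\ge1$,

$$C_x\le2D_x\psi(D_x)=2(qs_x+pr_x)\frac{D_x}{D_x-pq}.\tag{12}$$

We drop the subscript $x$ and distinguish four possibilities. Only the second occurs when $t=1$, and it needs no condition on $p$.

*(a) $\epsilon\le0$.* Then $s\le r$, so $C\le2s\le2(qs+pr)$.

*(b) $x=1$ and $\epsilon>0$.* Then $r\le s$, so $C\le(1+q+p/4)s\le2s$. Since $D\ge q$,
$$1-\psi(D)=\frac{qV}{D-pq}\le\frac VD,$$
and hence $D\psi(D)\ge s$.

*(c) $\epsilon\ge1$.* Then $C=s+pr/4\le2(qs+pr)$, because $q\ge1/2$.

*(d) $x\ge2$ and $0<\epsilon<1$.* Write $D'=D_{x-1}$. Since $D\ge2q$, we have

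$$D'\ge q+1-\epsilon\ge\tfrac32-\epsilon,\qquad D'\ge D-q\ge D/2.$$

By (11), $\delta\le q(1-\epsilon)/(q+1-\epsilon)\le1/2$. Using (11) again, with $s=r+\epsilon$,

$$\epsilon\delta\le\frac{\epsilon(1-\epsilon)\big(r+(\epsilon-p)_+\big)}{D'}\le\frac r3+\frac{\epsilon q^2}{2D}.$$

Here we used $3\epsilon(1-\epsilon)\le\frac32-\epsilon$ and $(1-\epsilon)(\epsilon-p)\le q^2/4$. Consequently,

$$C\le r\Big(1+\frac12+\frac13+\frac18\Big)+\epsilon\Big(1+\frac{q^2}{2D}\Big)\le2r+\epsilon\Big(2q+\frac{2pq^2}D\Big).$$

The last step uses $(1-4p)q^2/(2D)\le1-2p$, which holds because $q^2\le2D$ and $p\le1/2$. The right-hand side is at most $2(r+q\epsilon)(1+pq/D)$. As $r+q\epsilon=qs+pr$, (12) follows.

#### B.1.2 Case $p>1/2$, $t\ge2$ and $\omega\le1/3$

Put $b=p-\pi$ and $\theta=1-\Gamma$. By Lemma 2(1), $\theta\le1/3$. By Lemma 1, $\mathrm{var}(X)\le t\pi(1-\pi)$, so

$$\frac{\mathbf E\epsilon^2}{\mathbf EX}\le q+b+\frac{tb^2}\pi.\tag{13}$$

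If $b\le0$, Lemma 2(3) bounds (13) by $q$, which is at most $2\gamma$.

If $b>0$, put $z=\theta/(t-1)$. Lemma 2(3) gives $b\le qz$, and so $\pi\ge q(1-z)$. Then (13) is at most

$$q\Big(1+z+\frac{tz^2}{1-z}\Big)=q\,\frac{1+\theta z}{1-z}.$$

We must show that the last fraction is at most $2(1-\theta)$. For $t\ge3$ we have $z\le1/6$, so the fraction is at most $19/15<4/3$.

For $t=2$, the inequality $\Gamma(w-pq\Gamma)\ge\sigma$ of Lemma 2(1) gives
$$\theta\le\omega(1-\Gamma^2/2)\le7/27.$$
Hence $1+\theta^2\le778/729<800/729\le2(1-\theta)^2$, as required.

#### B.1.3 Case $p>1/2$, $t\ge2$ and $\omega>1/3$

Put $\zeta=s-\sigma$ and $Q=\sum_l(\xi_l-p_l)^2=2D-w$. By (9) with $f(x)=x-m$, and then by (10),

$$\mathbf E[\epsilon^2(w+Q)]=2\mathbf E[Us]=2\sigma\,\mathbf EU+2\mathbf E[\zeta(U-\omega D)].$$

Therefore

$$(w-p\gamma)\,\mathbf E\epsilon^2=2\sigma\,\mathbf EU-\mathbf ER,\qquad R=\epsilon^2(Q+p\gamma)-2\zeta(U-\omega D).$$

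By Lemma 2(1), it suffices to prove $\mathbf ER\ge0$. We show that $R$ is negative for at most one sample, and that the neighbors of this sample compensate for it.

**A pointwise bound.** We have $U-\omega D=(q+\omega p)\epsilon-\omega\zeta$. Maximizing over $\zeta$ gives

$$2\zeta(U-\omega D)\le\frac{(q+\omega p)^2}{2\omega}\epsilon^2=\Big(\frac12+\frac{(1-\omega)(q^2-\omega p^2)}{2\omega}\Big)\epsilon^2.$$

Our assumptions imply $q^2\le\omega(p^2+2pq)$. So the last bracket is at most $\frac12+(1-\omega)pq\le\frac12+p\gamma$, and

$$R\ge\epsilon^2(Q-\tfrac12).\tag{14}$$

Distinct samples are at Euclidean distance at least $\sqrt2$, so at most one has $Q<1/2$. If there is none, we are done. Otherwise call it $\xi^*$. A sample with $X<t$ has $Q\ge p^2+q^2\ge1/2$, so $\xi^*$ has $X=t$. Put $\tau=tq$.

**The deficit at $\xi^*$.** At this sample, $\epsilon=U=\tau$, $V=0$ and $s=D\ge\tau$. Also $v=p\tau$, so

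$$Q=\zeta+D-v\ge\zeta+q\tau.$$

Moreover,

$$Q\le D\Big(\max_{\xi_l^*=1}q_l+\max_{\xi_l^*=0}p_l\Big)\le D\sqrt{2Q}\le D,$$

and so $\zeta=Q-D+v\le p\tau$.

If $\zeta\le0$, then $U-\omega D\ge0$ and $R\ge0$. If $\zeta>0$, then

$$\begin{aligned}R&=\tau^2(Q+p\gamma)-\zeta\big((1+q)\tau-\omega Q\big)\\&\ge q\tau^3+\big(p\gamma\tau^2-(1-\omega)q\tau\zeta\big)+\omega\zeta^2-\tau(1-\tau)\zeta.\end{aligned}$$

The middle bracket is nonnegative, since $\zeta\le p\tau$ and $\gamma\ge(1-\omega)q$. We minimize the last two terms over $\zeta$ and use $\omega>1/3$. For either sign of $\zeta$, we obtain

$$R(\xi^*)\ge-\tfrac34\tau^2(1-\tau)^2.\tag{15}$$

**The surplus at its neighbors.** Exchange the labels of some $u\in A$ and some $l\in B$ with $\xi^*_l=0$, and put $z=q+p_l$. The resulting sample $\xi'$ satisfies

$$\frac{\mathbf P(\xi')}{\mathbf P(\xi^*)}=\frac{qp_l}{pq_l},\qquad \epsilon(\xi')=\tau-1,\qquad Q(\xi')=Q(\xi^*)+2-2z.$$

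As $t\ge2$, we have $\frac12>Q(\xi^*)\ge2q^2+p_l^2\ge\frac23z^2$. Thus $z<7/8$ and $Q(\xi')-\frac12\ge\frac23(\frac32-z)^2$. Since $pq_l\le(1-z/2)^2$,

$$\frac{Q(\xi')-\frac12}{pq_l}\ge\frac23\Big(\frac{3-2z}{2-z}\Big)^2\ge\frac23\Big(\frac{10}9\Big)^2>\frac34.$$

The sum of $qp_l$ over all these pairs $(u,l)$ is $\tau\,s(\xi^*)\ge\tau^2$. By (14), the neighbors contribute at least $\frac34\tau^2(1-\tau)^2\mathbf P(\xi^*)$ to $\mathbf ER$. This covers (15), so $\mathbf ER\ge0$. Inequality (6) and Theorem 1 are proved. ∎

### B.2 Worst-case error on a graph

In model (2), fix an edge $e$ of mean $a\le1$. Suppose that the longest cycle through $e$ has length $2L\ge6$. For a cycle $\mathcal C$ through $e$, let $\chi_{\mathcal C}$ alternate between $+1$ and $-1$ along $\mathcal C$, with $+1$ at $e$, and vanish elsewhere. Let $\kappa$ be the number of such cycles.

#### B.2.1 Upper bounds

For a data table $x$, put $\phi=(\widehat\lambda_e-x_e)_+/\kappa$, and suppose that $\phi>0$. Orient all edges from one side of $G$ to the other. Then $\widehat\lambda-x$ is a circulation, so it is a positive combination of alternating cycles whose signs agree with its own. Some cycle $\mathcal C$ through $e$ has a coefficient of at least $\phi$. Hence

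$$\widehat\lambda_d\ge x_d+\phi\ \text{ on its $+$ edges},\qquad 0<\widehat\lambda_d\le x_d-\phi\ \text{ on its $-$ edges}.$$

Put $h=\max(1,\lfloor\phi\rfloor)$. The table $x'=x+h\chi_{\mathcal C}$ is nonnegative, and (4) gives

$$\frac{\mathbf P(x')}{\mathbf P(x)}=\prod_{g=1}^h\left(\prod_+\frac{\widehat\lambda_d}{x_d+g}\prod_-\frac{x_d-g+1}{\widehat\lambda_d}\right)\ge\min(1,\phi)^L.\tag{16}$$

A given $x'$ arises from at most $\kappa x'_e$ pairs $(\mathcal C,h)$, and $\phi\le2x'_e$. Summing over $x$, we get

$$\mathbf E[\phi^L\mathbf 1_{\phi<1}]\le\kappa a,\qquad \mathbf E[\phi^2\mathbf 1_{\phi\ge1}]\le4\kappa\,\mathbf EX_e^3\le20\kappa a.$$

By Hölder's inequality, $\mathbf E\phi^2=O(a^{2/L})$. Since $(\widehat\lambda_e-a)^2\le a^2+2X_e^2+2\kappa^2\phi^2$, the mean squared error is $O(a^{2/L})$, uniformly in the other parameters.

Suppose now that $c\equiv1$. For $\phi<1$, the ratio in (16) equals $\prod_-x_d/\prod_+(x_d+1)$. This is at least one if all the $+$ counts vanish. Otherwise, one of the factors $\widehat\lambda_d/(x_d+1)$ in (16) is at least $1/2$. In both cases the ratio is at least $\phi^{L-1}/2$. The same argument then gives the bound $O(a^{2/(L-1)})$.

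#### B.2.2 Lower bounds

Let $\mathcal C$ be a cycle of length $2L$ through $e$. Fix the means on $\mathcal C$ and let all the others tend to zero.

For data $x$ supported on $\mathcal C$, the fit converges to the fit on $\mathcal C$ alone. Indeed, $H(\widehat\lambda)\le H(x)$, and the term of $H$ at an edge $d$ is at least $-\lambda_d$. So the fitted values outside $\mathcal C$ tend to zero. Comparing with any feasible table supported on $\mathcal C$ shows that every limit point minimizes $H$ among such tables. By Fatou's lemma, it is enough to bound the error from below on $\mathcal C$ alone.

**Arbitrary $c$.** Give mean one to all edges of $\mathcal C$ other than $e$. With probability at least $\exp(-2L)$, all the $-$ counts equal one and all the $+$ counts equal zero. By (4), $z=\widehat\lambda_e$ then solves $z^L=a(1-z)^L$, so $z\ge a^{1/L}/2$. For small $a$, the mean squared error is at least a constant times $a^{2/L}$.

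**The case $c\equiv1$.** Give mean $1/a$ to a second $+$ edge $e'$, and mean one to the remaining edges. The two alternating products are equal, so these means have the form $\alpha_u\beta_v$. By Markov's inequality, the following event has probability at least $\exp(-2L)/2$: all the $-$ counts equal one, $X_{e'}\le2/a$, and the other $+$ counts equal zero. On this event,

$$z^{L-1}(X_{e'}+z)=(1-z)^L.$$

Either $z\ge1/2$ or $z^{L-1}\ge2^{-L}a/3$. For small $a$, the mean squared error is at least a constant times $a^{2/(L-1)}$. This bound transfers to $G$ provided that the means outside $\mathcal C$ can tend to zero within the model.

### B.3 Proof of Theorem 2

As the known ratios vary, the means on the monitoring graph take all positive values. So part 2 follows from B.2. Since $a^{2/L}/a\to\infty$, it implies the necessity in part 1.

Conversely, assume that every cycle through dataset $0$ has length four. A circulation is a combination of cycles, and each cycle lies in one block (2-connected component) of the graph. The minimization of (3) therefore separates over the blocks. On a bridge, the fit equals the count. By Theorem 1, it remains to show that any other block containing dataset $0$ is a $K_{2,h}$.

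Such a block has no cycle of length at least six. Otherwise, by Menger's theorem, two paths meeting only at dataset $0$ would join it to distinct vertices of this cycle. With the longer arc, they would form a cycle of length at least five through dataset $0$.

The block thus contains a four-cycle. Take a maximal subgraph $K_{2,h}$ with $h\ge2$. If it is not the whole block, two of its vertices are joined by a path of length at least two through new vertices. Unless these two vertices form a side of $K_{2,h}$, they are also joined inside it by a path of length at least three, which creates a forbidden cycle. If they do form a side, the new path must have length two, which contradicts maximality. ∎

### B.4 Proof of Theorem 3

The graph is $K_{I,J}$ with each edge subdivided by a vertex $(i,j)$, and $c\equiv1$. The longest cycle through any edge has length $4M$, so $L=2M$. Each edge outside such a cycle meets a vertex $(i,j)$ outside it. Letting these $N_{ij}$ tend to zero sends all the outside means to zero. Part 1 now follows from B.2.

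For part 2, condition on the standardized counts, with grand total $S$. The standardized part $z$ of a feasible table has the same species and site totals as $(X_{ij0})$. Its opportunistic part is $X_{ij0}+X_{ij1}-z_{ij}$. With probability tending to one, every $X_{ij1}$ exceeds $S$, so the nonnegativity of this part imposes no constraint. The opportunistic terms of $H$ have partial derivatives

$$-\log\frac{X_{ij0}+X_{ij1}-z_{ij}}{\lambda_{ij1}},$$

which tend to zero in probability, uniformly in $z$.

The standardized terms of $H$ are continuous and strictly convex on a fixed compact polytope. Hence $(\widehat\lambda_{ij0})$ converges in probability to their minimizer. This minimizer is the fit of model (2) on $K_{I,J}$ with $c_{ij}=\lambda_{ij0}$. All these fitted values are bounded by $S$, which is square integrable, so the mean squared errors converge too.

The $\lambda_{ij0}$ can take any positive values. Theorem 1 gives the conclusion for $M=2$, and B.2 with $L=M$ gives it for $M\ge3$. ∎
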